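\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\toop}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\eqschw}{\stackrel{d}{=}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\im}{Im}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{rem}[prop]{Remark}

\begin{document}

\title{A band-limited limit experiment for the past and the drift of the linear fractional stable motion}
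\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the information that $n$ equidistant observations of a symmetric linear fractional stable motion carry about its past and about a linear drift. The parameters $\sigma>0$, $\alpha\in(0,2)$ and $H\in(0,1)$ are known and satisfy $H\neq1/\alpha$. We show that a sample with step $\Delta_n$ acts asymptotically as an ideal low-pass filter on the past of the driving noise, written in the variable $|s|^{-1/2}$. The bandwidth is
\[
\Omega_n=\frac2\pi\,\min\Big\{\frac1\alpha-\frac12,\;H+\frac12\Big\}\,\sqrt{n\Delta_n}\,\log n .
\]
If $n\Delta_n\to0$ and $\Omega_n\to\Omega\in[0,\infty]$, the $\sigma$-field of the sample converges to the one generated by a stable noise of harmonizable type on $(-\Omega,\Omega)$. For arbitrary steps, the sample with an unknown drift $\mu\in\R$ is asymptotically equivalent, in Le Cam's sense, to observing $\mu$ plus this noise on $(-\Omega_n,\Omega_n)$. This gives the exact asymptotic minimax risk for every bounded loss. The main tool is a Lipschitz function of finitely many higher order increments that inverts the fractional kernel up to an error with any prescribed number of moments.
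\end{abstract}

\section{Introduction} \label{sec1}

Fractional Brownian motion is the standard Gaussian model with long memory, and it is well understood how much a finite piece of its path reveals. The increments over two shrinking intervals around distinct points become independent \cite{NS}. A linear drift cannot be identified from a bounded interval \cite{NVV}. From $n$ observations at unit distance the drift is estimated at the rate $n^{1-H}$ of the sample mean, and the best asymptotic variance is known \cite{A}.

The heavy tailed counterpart of this process is the linear fractional stable motion
\begin{align} \label{lfsm}
X_t=\int_\R\{g(t-s)-g(-s)\}\,dL_s,\qquad g(u):=u_+^{\beta},\qquad \beta:=H-1/\alpha .
\end{align}
Here $L$ is a symmetric $\alpha$-stable L\'evy motion with scale $\sigma>0$, $\alpha\in(0,2)$, $H\in(0,1)$, and $g(u)=0$ for $u\le0$. Mazur, Otryakhin and Podolskij \cite{MOP} estimated $(\sigma,\alpha,H)$ at high and low frequency from higher order increments, building on \cite{BLP,DI}. Their method was refined in \cite{LP} and extended to sums of such processes in \cite{MP}. These papers study particular statistics. The likelihood has no tractable form, so it is much harder to describe what the whole sample contains, and the lack of lower bounds is pointed out in \cite{MP}.

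Higher order increments are designed to suppress two things: the trend and the influence of the remote past. Less is known about these. For long memory moving averages with infinite variance, $M$-estimators behave to first order like least squares \cite{KS}, which might suggest that the Gaussian picture persists. Norros and Saksman \cite{NS} asked whether their local independence holds for fractional L\'evy processes. Zhao \cite[Theorem 20.23]{Z} showed that it fails for drivers with finite activity and finite variance, because a continuously observed piece of the path determines the history of the jumps. That result does not cover stable drivers or discrete observations.

We give an exact asymptotic description of what a discrete sample of \eqref{lfsm} says about the past and the drift. Throughout we assume that $H\ne1/\alpha$, which excludes only $X=L$, and we regard $(\sigma,\alpha,H)$ as known. For observation times $\Delta_n,2\Delta_n,\ldots,n\Delta_n$ we put
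\begin{align} \label{Omega}
\kappa:=\min\Big\{\frac1\alpha-\frac12,\;H+\frac12\Big\},\qquad
\omega_n:=\frac{2\kappa}{\pi}\log n,\qquad \Omega_n:=\omega_n\sqrt{n\Delta_n}.
\end{align}
The limit object is the generalised process
\begin{align} \label{Z}
Z(\omega)=\beta\int_{-\infty}^0|s|^{\beta-1}\cos\big(\omega|s|^{-1/2}\big)\,dL_s,\qquad\omega\in\R .
\end{align}
It is the cosine transform of a stable random measure. Thus it is of harmonizable type, although the data come from a moving average.

Our first main result, Theorem \ref{th1}, concerns shrinking windows with $\Omega_n\to\Omega$. It states that all conditional expectations given the sample converge to those given $Z$ on $(-\Omega,\Omega)$. This identifies the optimal nonlinear predictors, and it gives a sharp cut-off: a smooth linear functional of the past can be recovered if and only if it has no frequency above $\Omega$. Our second main result, Theorem \ref{th3}, states that the sample with drift $\mu$ is asymptotically equivalent to $\mu+Z$ on $(-\Omega_n,\Omega_n)$. The equivalence is global in $\mu$ and holds for every sequence of steps. It yields the exact minimax risk for bounded losses, at the rate $(\log n)^{2(1-H)}$ on a fixed interval and $(n\log^2n)^{1-H}$ at low frequency.

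The constant in \eqref{Omega} has two sources. The past contributes an analytic function to the path, and $n^{-\kappa+o(1)}$ is the precision with which this function can be separated from the rest. In suitable coordinates the map from the past to this function damps the frequency $\omega$ by $e^{-\pi|\omega|/2}$. The two quantities balance at $\omega=\omega_n$. Such damping is classical for Laplace and Stieltjes inversion, see \cite{MWP}. The work lies in reaching the precision $n^{-\kappa}$ under heavy tails, and in showing that no nonlinear statistic sees anything beyond the band.

Section \ref{sec2} introduces the limit noise and states the probabilistic results. Section \ref{sec3} treats inference for the drift. Section \ref{sec4} contains the proofs.

\section{The limit noise and the asymptotic results} \label{sec2}

\subsection{Definition and first properties} \label{sec2.1}

Note that $-1/\alpha<\beta<1/2$, $\beta\ne0$ and
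\begin{align} \label{kappa}
\kappa=H+1/2-(\beta+1)_+ .
\end{align}
Let $\cF_t$ be generated by the increments of $L$ up to time $t$. All $\sigma$-fields are completed. We define
\begin{align} \label{M}
M(\psi):=\beta\int_{-\infty}^0|s|^{\beta-1}\psi\big(|s|^{-1/2}\big)\,dL_s .
\end{align}
The substitution $z=|s|^{-1/2}$ shows that $M$ is a symmetric $\alpha$-stable random measure on $(0,\infty)$ with
\[
\E\big[e^{iM(\psi)}\big]=\exp\Big(-\int_0^\infty|\psi(z)|^\alpha m(z)\,dz\Big),\qquad m(z):=2|\sigma\beta|^\alpha z^{2\alpha(1-H)-1}.
\]
We call $m$ its control density. The measure $M$ generates $\cF_0$, and it has the scaling property
\begin{align} \label{scaling}
M_r\eqschw M,\qquad\text{where } M_r(\psi):=r^{2(1-H)}M(\psi(r\,\cdot)),\quad r>0 .
\end{align}
For $\Omega\in[0,\infty]$ let $\cP_\Omega$ be the space of real even Schwartz functions $\psi$ whose Fourier transform $\widehat\psi(\omega)=\int e^{-i\omega z}\psi(z)dz$ has compact support in $(-\Omega,\Omega)$. We set
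\[
\cB_\Omega:=\sigma\big(M(\psi):\ \psi\in\cP_\Omega\big).
\]
This is the $\sigma$-field obtained by applying \eqref{Z} to test functions on $(-\Omega,\Omega)$. In particular, $\cB_0$ is trivial.

It is convenient to fix coordinates. Choose $\psi_0\in\cP_1$ with $\psi_0(0)=1$. Choose linearly independent $\psi_1,\psi_2,\ldots$ in $\{\psi\in\cP_1:\psi(0)=0\}$ whose span is dense in this space for the topology of $L^\alpha(m)$. Then $\cB_1$ is generated by
\begin{align} \label{UV}
U:=M(\psi_0)\qquad\text{and}\qquad V:=(M(\psi_j))_{j\ge1}.
\end{align}

\begin{prop} \label{prop1}
(i) We have $\cB_\infty=\cF_0$, and $\bigcap_{\Omega'>\Omega}\cB_{\Omega'}=\cB_\Omega$ for $0\le\Omega<\infty$. \\
(ii) Let $0<\Omega<\infty$ and let $\psi$ be a real even Schwartz function. Then $M(\psi)$ is $\cB_\Omega$-measurable if and only if $\supp\widehat\psi\subset[-\Omega,\Omega]$. \\
(iii) Given $V=v$, the variable $U$ has a Lebesgue density $p(u|v)$, which is positive almost everywhere.
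\end{prop}

\subsection{A limit theorem for the $\sigma$-field of the sample} \label{sec2.2}

Let $\cS_n:=\sigma(X_{\Delta_n},\ldots,X_{n\Delta_n})$ and recall $\Omega_n$ from \eqref{Omega}.

\begin{theo} \label{th1}
Let $H\ne1/\alpha$. Assume that $n\Delta_n\to0$ and $\Omega_n\to\Omega\in[0,\infty]$. Then, for every integrable random variable $G$,
\[
\E[G\,|\,\cS_n]\longrightarrow\E[G\,|\,\cB_\Omega]\qquad\text{in }L^1 .
\]
\end{theo}

Thus a sample on a window much shorter than $(\log n)^{-2}$ is asymptotically independent of any fixed event. On a much longer window, which still shrinks to a point, it determines the entire past. The theorem describes the whole transition between these cases.

A random variable $G'$ is a limit in probability of $\cS_n$-measurable variables exactly when $\E[\arctan G'|\cS_n]\to\arctan G'$ in $L^1$. So Theorem \ref{th1} and Proposition \ref{prop1}(ii) give the following cut-off.

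\begin{cor} \label{cor1}
In the setting of Theorem \ref{th1} let $0<\Omega<\infty$, and let $\psi$ be a real even Schwartz function. Then $M(\psi)$ can be estimated consistently from the sample if and only if $\supp\widehat\psi\subset[-\Omega,\Omega]$.
\end{cor}

\begin{rem} \rm
By self-similarity the shrinking window is only a choice of units. Suppose that we observe $X_1,\ldots,X_n$, and put $T_n=(2\kappa/\pi)^2\,n\log^2n$. Theorem \ref{th1} with $\Delta_n=1/T_n$ gives, for every $t\in\R$ and every bounded measurable $f$,
\[
\inf_{\Phi}\E\Big[\big(f(T_n^{-H}X_{tT_n})-\Phi(X_1,\ldots,X_n)\big)^2\Big]\longrightarrow\E\big[\mathrm{var}(f(X_t)\,|\,\cB_1)\big].
\]
The infimum runs over all measurable $\Phi$. This is the exact error of forecasting ($t>0$) and backcasting ($t<0$) on the time scale $T_n$. \qed
\end{rem}

\subsection{A nonlinear inversion of the kernel} \label{sec2.3}

As in \cite{BLP,MOP} we work with increments of order $K$,
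\[
D_j:=\sum_{i=0}^K(-1)^i\binom KiX_{j-i}=\int_\R h_K(j-s)\,dL_s,\qquad h_K(u):=\sum_{i=0}^K(-1)^i\binom Ki g(u-i).
\]
Fix $\eta\in C_c^\infty(-1,1)$ with $\sum_{j\in\Z}\eta(s-j)=1$. Then $\eta=1$ near $0$. Let $\cC_k$ be the class of functions
\[
F(s)=a\,\eta(s)g(-s)+F_0(s),\qquad |a|\le1,\quad \supp F_0\subset[-1,1],\quad\|F_0\|_{C^k(\R)}\le1 .
\]
A linear approximation of $\int F\,dL$ by the increments has a stable error. A nonlinear one can do much better.

\begin{theo} \label{th2}
Let $H\ne1/\alpha$, $p\ge4$, $k=2\lceil p/\alpha\rceil$ and $K\ge1+16/\alpha$. There exist $B\in\N$ and $C>0$, and for each $F\in\cC_k$ an odd $C$-Lipschitz function $\Lambda_F:\R^{B+1}\to\R$, such that the errors
\[
e_j(F):=\int_\R F(s-j)\,dL_s-\Lambda_F(D_j,\ldots,D_{j+B})
\]
satisfy, for all $n$ and all $F,F_1,\ldots,F_n\in\cC_k$,
\[
\E[|e_j(F)|^p]\le C\qquad\text{and}\qquad\E\Big[\Big(\sum_{j=1}^ne_j(F_j)\Big)^2\Big]\le Cn .
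\]
\end{theo}

For example, take $F=\eta$ and rescale. For fixed $t\in(0,1)$, the value $L_t$ is then recovered from $(X_{i/n})_{i\le n}$ with an error $O_\PP(n^{1/2-1/\alpha})$.

The proof borrows a principle from sparse recovery (see \cite{CDD}): stability for signals with twice as many spikes gives a decoder whose error involves only what remains after the largest spikes are removed. In a stable vector this remainder has many moments.

\section{Statistical inference for the drift} \label{sec3}

Let $\cE_n$ be the experiment with parameter $\mu\in\R$ in which we observe
\[
Y_t=\mu t+X_t,\qquad t=\Delta_n,2\Delta_n,\ldots,n\Delta_n .
\]
For $0<\Omega<\infty$ let $\cH_\Omega$ be the experiment in which we observe $\mu+Z$ on $(-\Omega,\Omega)$, that is, the family
\[
\mu\psi(0)+M(\psi),\qquad\psi\in\cP_\Omega .
\]
By \eqref{scaling} and \eqref{UV} we may identify $\cH_\Omega$ with the observation of
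\begin{align} \label{coord}
\big(\mu+\Omega^{-2(1-H)}U,\ V\big).
\end{align}
Two sequences of experiments are \textit{asymptotically equivalent} if each can be transformed into the other by Markov kernels that do not depend on $\mu$, with a total variation error tending to $0$ uniformly in $\mu$; see \cite{LC}.

\begin{theo} \label{th3}
Let $(\sigma,\alpha,H)$ be known, with $H\ne1/\alpha$, and let $\Delta_n>0$ be an arbitrary sequence. Then $\cE_n$ and $\cH_{\Omega_n}$, both with parameter set $\R$, are asymptotically equivalent.
\end{theo}

The limit \eqref{coord} is a location model with the ancillary statistic $V$. This leads to the exact minimax risk.

\begin{cor} \label{cor2}
In the setting of Theorem \ref{th3} let $w:\R\to[0,\infty)$ be bounded and measurable. Then
\[
\lim_{n\to\infty}\ \inf_{\widehat\mu_n}\ \sup_{\mu\in\R}\E_\mu\Big[w\big(\Omega_n^{2(1-H)}(\widehat\mu_n-\mu)\big)\Big]=\mathcal R(w):=\E\Big[\inf_{a\in\R}\int_\R w(u-a)\,p(u|V)\,du\Big],
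\]
where $\widehat\mu_n$ ranges over all, possibly randomised, estimators in $\cE_n$.
\end{cor}

For $w(u)=1_{\{|u|>c\}}$ with $c>0$, Proposition \ref{prop1}(iii) gives $0<\mathcal R(w)\le\PP(|U|>c)<1$. So the normalisation is the right one. At high frequency ($\Delta_n=1/n$) and at low frequency ($\Delta_n=1$) it equals, respectively,
\[
\Big(\frac{2\kappa}\pi\log n\Big)^{2(1-H)}\qquad\text{and}\qquad\Big(\frac{4\kappa^2}{\pi^2}\,n\log^2n\Big)^{1-H}.
\]

\begin{rem} \rm
For $\alpha\ge1$ the gain over the sample mean is a purely nonlinear effect. Let $\Delta_n=1/n$ and $\sum_ic_i\,i/n=1$, and put $f(s)=\sum_ic_ig(i/n-s)$. By \eqref{abel} below, $\int_0^1f(s)s^{-\beta}ds$ is a positive constant. Since $\beta<1-1/\alpha$, H\"older's inequality bounds $\int_0^1|f|^\alpha$ from below. Hence no such estimator $\sum_ic_iY_{i/n}$ is consistent. \qed
\end{rem}

\begin{rem} \rm
The lower bound in Corollary \ref{cor2} holds all the more when $(\sigma,\alpha,H)$ is unknown. We do not prove that it is attained in that case, and we have no closed form for $\mathcal R(w)$. Our statistics are built to establish the limit theorems, and we make no claim about their finite sample performance. \qed
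\end{rem}

\section{Proofs} \label{sec4}

Below, $C$ and $c$ are positive constants that do not depend on $n$ and may differ between occurrences. We write $\dtv$ for the total variation distance between the laws of two random elements. For $t\ge0$ we split
\[
X_t=Q(t)+R_t,\qquad R_t:=\int_0^tg(t-s)\,dL_s .
\]
The part $Q$ is $\cF_0$-measurable and independent of $R$.

\subsection{Preliminaries} \label{sec4.1}

We use three standard facts. For those on stable integrals see \cite[Chapter 3]{ST}.

\medskip\noindent
(F1) A symmetric $\alpha$-stable random measure can be realised together with a positive $\alpha/2$-stable random measure $A$, with proportional control measure, so that given $A$ its integrals are centred Gaussian with covariance $\int f_1f_2\,dA$. Positive stable variables have negative moments of all orders.

\medskip\noindent
(F2) (Cameron--Martin) Let $(\xi_f)$ be a centred Gaussian family, linear in $f$, and let $v$ be a linear functional with $|v(f)|\le b\,\mathrm{var}(\xi_f)^{1/2}$ for all $f$. Then $(\xi_f+v(f))$ and $(\xi_f)$ have equivalent laws, at total variation distance at most $b$.

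\medskip\noindent
(F3) Almost surely $|L_s|=O(|s|^{1/\alpha+\epsilon})$ as $|s|\to\infty$, for every $\epsilon>0$, and integrals of smooth functions can be computed pathwise by integration by parts.

\medskip
By (F3), $Q$ has a version that is $C^\infty$ on $(0,\infty)$, with
\begin{align} \label{Qprime}
Q'(t)=\beta\int_{-\infty}^0(t-s)^{\beta-1}dL_s .
\end{align}
Moreover, $z\mapsto M((0,z])$ is a stable L\'evy motion with the clock $cz^{2\alpha(1-H)}$, and $M(\psi)=-\int_0^\infty\psi'(z)M((0,z])\,dz$. So there is a finite random variable $\Xi$ such that
\begin{align} \label{tempered}
|M(\psi)|\le\Xi\,\|\psi\|_*,\qquad\|\psi\|_*:=\sup_{z}(1+|z|)^6|\psi'(z)|,
\end{align}
simultaneously for all Schwartz functions $\psi$.

The first lemma shows that $R$ hides every smooth function of size less than $n^{-\kappa-\epsilon}$.

\begin{lem} \label{mask}
For every $\epsilon>0$ there is $C$ such that, for all $n$ and all $q\in C^2[0,1]$ with $q(0)=0$,
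\[
\dtv\Big(\big(R_{i/n}+q(i/n)\big)_{1\le i\le n},\ \big(R_{i/n}\big)_{1\le i\le n}\Big)\le Cn^{\kappa+\epsilon}\|q\|_{C^2}.
\]
\end{lem}

\begin{proof}
By self-similarity we may consider $(R_i)_{i\le n}$ and the shift $(n^Hq(i/n))_{i\le n}$. We apply (F1) to $L$. Given $A$, the variance of $\sum_ic_iR_i$ is $\int_0^nf^2dA$, where $f(s)=\sum_{i=1}^nc_ig(i-s)$. On $(j-1,j)$ we have
\[
f(s)=c_j(j-s)^\beta+\varphi_j(s),\qquad|\varphi_j''(s)|\le b_j:=|\beta(\beta-1)|\sum_{i>j}|c_i|(i-j)^{\beta-2}.
\]
Young's inequality gives $\|(b_j)\|_2\le C\|(c_j)\|_2$.

Let $0<\delta<1/6$ and $I_{j,l}=[j-2l\delta,\,j-(2l-1)\delta]$ for $l=1,2,3$. Let $s_{j,l}$ minimise $|f|$ on $I_{j,l}$, and put $a_j=\max_l|f(s_{j,l})|$. Then
\begin{align} \label{abound}
\|(a_j)\|_2\le\zeta_n\Big(\int_0^nf^2dA\Big)^{1/2},\qquad\zeta_n:=\max_{j,l}A(I_{j,l})^{-1/2}.
\end{align}
Consider second divided differences at $s_{j,1},s_{j,2},s_{j,3}$. In modulus, that of $f$ is at most $C\delta^{-2}a_j$, that of $\varphi_j$ is at most $b_j$, and that of $(j-s)^\beta$ is at least $\delta^{\beta-2}/C$. Hence
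\[
|c_j|\le C\big(\delta^{-\beta}a_j+\delta^{2-\beta}b_j\big)
\]
with $C$ independent of $\delta$. We fix $\delta$ so small that the last term can be absorbed in $\ell^2$. This gives $\|(c_j)\|_2\le C\|(a_j)\|_2$, and therefore
\begin{align} \label{b1}
\Big|\sum_ic_in^Hq(i/n)\Big|\le Cn^{H+1/2}\|q\|_{C^2}\|(a_j)\|_2 .
\end{align}

Now let $\beta>-1$. Comparing $\varphi_j$ with its affine interpolant at $s_{j,1},s_{j,2}$, we get
\[
|f(s)|\le C\,\bar a_j\big(1+(j-s)^\beta\big)\quad\text{on }(j-1,j),\qquad \bar a_j:=a_j+b_j+|c_j| .
\]
We insert the beta integral
\begin{align} \label{abel}
\int_\R g(t-s)(s-\tau)_+^{-\beta}ds=\Gamma(1+\beta)\Gamma(1-\beta)\,(t-\tau)_+
\end{align}
into $q(t)=q'(0)t+\int_0^1(t-\tau)_+q''(\tau)d\tau$. This yields $q(t)=\int_0^1g(t-s)\xi(s)ds$ with $|\xi(s)|\le C\|q\|_{C^2}s^{-\beta}$. Since $\beta<1/2$, the Cauchy--Schwarz inequality gives
\begin{align} \label{b2}
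\Big|\sum_ic_in^Hq(i/n)\Big|&=n^{1/\alpha-1}\Big|\int_0^nf(s)\xi(s/n)\,ds\Big|\le Cn^{1/\alpha-1}\|q\|_{C^2}\sum_{j=1}^n\bar a_j(j/n)^{-\beta}\nonumber\\
&\le Cn^{1/\alpha-1/2}\|q\|_{C^2}\|(a_j)\|_2 .
\end{align}

We use \eqref{b1} if $\beta\le-1$ and \eqref{b2} otherwise. By \eqref{abound} and (F2), the total variation distance given $A$ is at most $Cn^\kappa\|q\|_{C^2}\zeta_n$. Finally $\E[\zeta_n]\le Cn^\epsilon$, because $\zeta_n$ is the maximum of $3n$ identically distributed variables with moments of all orders.
\end{proof}

The next lemma is a sampling inequality for the limit noise. In it, $A$ is the measure that (F1) attaches to $M$, and $\|\psi\|_A^2:=\int_1^\infty\psi^2dA$.

\begin{lem} \label{sampling}
For every $J\in\cP_{1/8}$ there is an integrable random variable $\Xi_J$, depending only on the restriction of $A$ to $[1,\infty)$, such that
\[
\|\psi J\|_\infty+\|(\psi J)'\|_\infty\le\Xi_J\|\psi\|_A\qquad\text{for all }\psi\in\cP_{1/8}.
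\]
\end{lem}

\begin{proof}
Since $\psi J\in\cP_{1/4}$, Bernstein's inequality gives $\|(\psi J)'\|_\infty\le\frac14\|\psi J\|_\infty$. For $l\ge1$ let $z_l$ minimise $|\psi|$ on $[l,l+1]$. The function $\psi J$ is even, and every $z\ge0$ lies within distance $2$ of some $z_l$. Hence
\[
\|\psi J\|_\infty\le2\sup_l|\psi(z_l)J(z_l)|\le2\|\psi\|_A\sum_{l\ge1}A([l,l+1])^{-1/2}\max_{[l,l+1]}|J| .
\]
The sum is integrable, because $\E[A([l,l+1])^{-1/2}]=C(\int_l^{l+1}m)^{-1/\alpha}\le Cl^{1/\alpha}$ and $J$ decreases rapidly.
\end{proof}

Choosing $J$ positive on $[0,1]$, we obtain an integrable $\Xi_0$ of the same kind with
\begin{align} \label{local}
\|\psi\|_{C^1[0,1]}\le\Xi_0\|\psi\|_A,\qquad\psi\in\cP_{1/8}.
\end{align}

\subsection{Proof of Proposition \ref{prop1}}

(i) The space $\cP_\infty$ is dense among the even Schwartz functions, hence in $L^\alpha(m)$. Thus $\cB_\infty=\cF_0$.

For $G\in L^2(\cF_0)$ the map $\Omega\mapsto\|\E[G|\cB_\Omega]\|_2$ is monotone, so it has at most countably many discontinuities. Since $L^2(\cF_0)$ is separable, the filtration $(\cB_\Omega)$ is right-continuous at some $\Omega>0$. By \eqref{scaling} it is then right-continuous at every $\Omega>0$.

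It remains to treat $\Omega=0$. Let $z\le1$ and let $\mathcal M_z$ be generated by the restriction of $M$ to $(0,z]$. Given $\mathcal M_z$, the family $(M(\psi))_{\psi\in\cP_{1/8}}$ is a shift of the independent family $(M(\psi1_{(z,\infty)}))$. The shift satisfies
\[
|M(\psi1_{(0,z]})|\le C\,\overline M_z\|\psi\|_{C^1[0,1]},\qquad\overline M_z:=\sup_{y\le z}|M((0,y])| .
\]
By \eqref{local} and (F2), all $E\in\cB_{1/8}$ and $E'\in\mathcal M_z$ satisfy
\[
|\PP(E\cap E')-\PP(E)\PP(E')|\le2\,\E[1\wedge C\overline M_z],
\]
and the right side tends to $0$ with $z$. By \eqref{scaling} the same bound holds for $E\in\cB_{r/8}$ and $E'\in\mathcal M_{z/r}$. Take $z=rz_0$ and let $r\to0$. We see that $\bigcap_{\Omega>0}\cB_\Omega$ is independent of every $\mathcal M_{z_0}$, hence of $\cF_0$. So it is trivial.

(ii) Sufficiency follows from (i). For necessity we may take $\Omega=1/8$. Given $A$, the variables $M(\cdot)$ are jointly Gaussian. Hence measurability of $M(\psi)$ implies that, for almost every $A$, there are $\varphi_l\in\cP_{1/8}$ with $\varphi_l\to\psi$ in $L^2(A)$.

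Let $J_\nu=\psi_0(\cdot/\nu)$ for integers $\nu\ge8$. By Lemma \ref{sampling}, $\varphi_lJ_\nu$ converges uniformly as $l\to\infty$. The limit is even and continuous, and it agrees with $\psi J_\nu$ at the atoms of $A$, which are dense in $(0,\infty)$. So the limit is $\psi J_\nu$, and the Fourier transform of $\psi J_\nu$ is supported in $|\omega|\le1/8+1/\nu$. Now let $\nu\to\infty$.

(iii) By \eqref{local} and (F2), the laws in $\cH_{1/8}$ are mutually equivalent given $A$, and hence unconditionally. By \eqref{coord}, the law of $(U+u,V)$ is equivalent to that of $(U,V)$ for every $u$. Integrating over $u$ with a Gaussian weight, we see that the law of $(U,V)$ is equivalent to $du\otimes\PP_V$. \qed

\subsection{Proof of Theorem \ref{th2}}

We begin with a deterministic statement. It requires no separation between the interpolation points.

\begin{lem} \label{interp}
Let $k,K\ge2$. There exist $B\in\N$ and $C>0$ with the following property. For every $F\in\cC_k$ and every set $S\subset\R$ of at most $k$ points there are $c_0,\ldots,c_B\in[-C,C]$ such that
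\[
F(s)=\sum_{i=0}^Bc_ih_K(i-s)\qquad\text{for all }s\in S .
\]
\end{lem}

\begin{proof}
The binomial series shows that $h_l(u)=(\beta)_l\,u^{\beta-l}\gamma_l(1/u)$ for $u>l$. Here $(\beta)_l=\beta(\beta-1)\cdots(\beta-l+1)\ne0$, and $\gamma_l$ is analytic near $0$ with $\gamma_l(0)=1$. For an integer $b>K+k$ and $0\le l<k$ put $\chi_l(x)=x^l\gamma_{K+l}(x/b)$. Then
\begin{align} \label{hl}
h_{K+l}(u)=(\beta)_{K+l}\,b^{-l}\,u^{\beta-K}\chi_l(b/u),\qquad u\ge b .
\end{align}
As $b\to\infty$, we have $\chi_l\to x^l$ in $C^k[0,1]$.

Let $x_0,\ldots,x_{k-1}\in[0,1]$ be distinct, and form the matrix of divided differences $(\chi_l[x_0,\ldots,x_i])_{0\le i,l<k}$. For the monomials this matrix is triangular, with unit diagonal and bounded entries. A divided difference of order $i$ is bounded by the supremum of the $i$th derivative. So we can fix $b$ such that the matrix for $(\chi_l)$ has an inverse that is bounded uniformly in the nodes. Consequently, each $v\in C^k[0,1]$ is interpolated at any $k$ points by a combination of the $\chi_l$ with coefficients bounded by $C\|v\|_{C^k}$.

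Put $B=1+(k+1)b$. Among the $k+1$ intervals $(j-b,j)$ with $j\in\{1+b,1+2b,\ldots,B\}$, choose one that misses $S$. Let $\lambda_0,\ldots,\lambda_{K-1}$ satisfy $P(0)=\sum_i\lambda_iP(j-i)$ for all polynomials $P$ of degree less than $K$, and set
\[
f_0(s):=g(-s)-\sum_{i=0}^{K-1}\lambda_i\,g(j-i-s).
\]
The underlying filter annihilates these polynomials. Therefore $f_0$ is a linear combination of the functions $h_K(i-\cdot)$, $K\le i\le j$.

Let $a$ be the coefficient of $\eta g(-\,\cdot)$ in $F$. The function $F-af_0$ vanishes on $[j,\infty)$. It is $C^k$ on $(-\infty,j-b]$, because the singularities at $0$ cancel. It equals $-af_0$ on $(-\infty,-1]$. It follows that
\[
v(x):=u^{K-\beta}(F-af_0)(j-u),\qquad u=b/x,
\]
is analytic near $x=0$ and lies in $C^k[0,1]$. Its norm is bounded uniformly in $F$ and in the finitely many choices of $j$.

Interpolate $v$ at the points $b/(j-s)$ with $s\in S$ and $s\le j-b$. By \eqref{hl}, $F-af_0$ agrees at these $s$ with a bounded combination of the $h_{K+l}(j-\cdot)$, $l<k$. At the other points of $S$ both sides vanish. Finally, $h_{K+l}(j-\cdot)$ is a combination of the $h_K(i-\cdot)$ with $j-l\le i\le j$.
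\end{proof}

We now construct $\Lambda_F$. Put $v_F(s)=(F(s),h_K(-s),\ldots,h_K(B-s))\in\R\times\R^{B+1}$ and
\[
\Sigma_F:=\Big\{\sum_{i=1}^{k/2}x_iv_F(s_i):\ x_i,s_i\in\R\Big\}.
\]
Two elements $(y,z)$ and $(y',z')$ of $\Sigma_F$ involve at most $k$ points $s_i$ together. Lemma \ref{interp} therefore gives $|y-y'|\le C|z-z'|$. Let $\Lambda_F$ be the odd part of the $C$-Lipschitz function
\[
z\mapsto\inf\{y'+C|z-z'|:\ (y',z')\in\Sigma_F\}.
\]
Since $\Sigma_F=-\Sigma_F$, the odd Lipschitz function $\Psi_F(y,z):=y-\Lambda_F(z)$ vanishes on $\Sigma_F$.

Let $I\subset\R$ be an interval. The LePage series \cite[Section 3.10]{ST} gives
\[
\int_Iv_F\,dL\eqschw c_I\sum_{i\ge1}\varepsilon_i\Gamma_i^{-1/\alpha}\Theta_i .
\]
Here the $\varepsilon_i$ are random signs, the $\Gamma_i$ are the arrival times of a standard Poisson process, and the $\Theta_i$ are i.i.d.\ unit vectors of the form $v_F(s)/|v_F(s)|$. The three sequences are independent, and $c_I^\alpha\le C\int_\R|v_F|^\alpha\le C$. The sum of the first $k/2$ terms lies in $\Sigma_F$. The inequalities of Khintchine and Minkowski thus yield
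\begin{align} \label{moment}
\Big\|\Psi_F\Big(\int_Iv_F\,dL\Big)\Big\|_p^2\le C\Big\|\sum_{i>k/2}\varepsilon_i\Gamma_i^{-1/\alpha}\Theta_i\Big\|_p^2\le C\sum_{i>k/2}\Big(\frac{\Gamma(i-p/\alpha)}{\Gamma(i)}\Big)^{2/p}.
\end{align}
The terms are finite since $k/2\ge p/\alpha$, and they are $O(i^{-2/\alpha})$. As $e_j(F)=\Psi_F(\int v_F(s-j)dL_s)$, the first bound of the theorem follows.

For $l\ge1$ let $e_j^l(F)=\Psi_F(\int_{j-l}^\infty v_F(s-j)dL_s)$. This variable is centred, because $\Psi_F$ is odd. The Lipschitz property and $h_K(u)=O(u^{\beta-K})$ give $\|e_j-e_j^l\|_{\alpha/2}\le Cl^{H-K}$, while \eqref{moment} gives $\|e_j-e_j^l\|_4\le C$. By H\"older's inequality,
\[
\|e_j-e_j^l\|_2\le C\,l^{(H-K)\alpha/(8-\alpha)}\le C\,l^{-2}.
\]
If $l=j-i-B\ge1$, then $e_j^l(F_j)$ is independent of the $\cF_{i+B}$-measurable variable $e_i(F_i)$. Hence $|\E[e_i(F_i)e_j(F_j)]|\le Cl^{-2}$. Summing these covariances proves the second bound. \qed

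\subsection{Recovering the frequencies inside the band} \label{sec4.4}

In this subsection and the next we take $\Delta_n=1/n$. The following lemma matches Lemma \ref{mask}.

\begin{lem} \label{remove}
Fix $\delta\in(0,1/4)$. Let $\phi_i=\phi_{i,n}\in[-1,1]$ vanish unless $\delta/2\le i/n\le1-\delta/2$. There are statistics $\widehat R_n$, unchanged by adding a linear drift to the data, such that
\[
\frac1n\sum_i\phi_iR_{i/n}-\widehat R_n=O_\PP(n^{-\kappa}\log n).
\]
\end{lem}

\begin{proof}
We rescale to unit steps and apply Theorem \ref{th2} with $p=4$. We have $\sum_i\phi_iR_i=\int_0^\infty f\,dL$ with $f(s)=\sum_i\phi_ig(i-s)$. Put
\[
F_j(s):=\eta(s)f(j+s)=\phi_j\eta(s)g(-s)+\eta(s)\sum_{i>j}\phi_i(i-j-s)^\beta .
\]
The last term has $C^k$-norm at most $C\sum_{l\le n}l^\beta$. So $F_j/g_n\in\cC_k$ with $g_n:=Cn^{(\beta+1)_+}\log n$. Also, $F_j=0$ for $j>(1-\delta/2)n$.

For large $n$ the difference $f1_{(0,\infty)}-\sum_{j=K}^{n-B}F_j(\cdot-j)$ is supported in $[0,K]$ and bounded by $Cn^{\beta+1}$. Its integral against $L$ is $O_\PP(g_n)$. Theorem \ref{th2} gives
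\[
\sum_i\phi_iR_i-g_n\sum_{j=K}^{n-B}\Lambda_{F_j/g_n}(D_j,\ldots,D_{j+B})=O_\PP(g_n\sqrt n).
\]
The increments that appear here are observed, and they do not depend on the drift since $K\ge2$. To finish, multiply by $n^{-1-H}$ and use \eqref{kappa}.
\end{proof}

\begin{prop} \label{inside}
Let $\psi\in\cP_\Omega$ with $0<\Omega<\infty$, and let $r_n\to\infty$ satisfy $\limsup_n\Omega r_n/\omega_n\le1$. There are measurable functions $S_n^\psi$ of the sample such that $S_n^\psi(Y)=\mu\psi(0)+S_n^\psi(X)$ and
\[
r_n^{2(1-H)}S_n^\psi(X)-M_{r_n}(\psi)\toop0 .
\]
\end{prop}

\begin{proof}
Let $\supp\widehat\psi\subset[-\Omega',\Omega']$ with $\Omega'<\Omega$. Choose $\delta\in(0,1/4)$ so that $\lambda:=1-2\delta$ satisfies $\Omega'<\Omega\sqrt\lambda$. Put $\varrho_n=r_n/\sqrt\lambda$. Then, for some $\epsilon\in(0,1)$ and all large $n$,
\begin{align} \label{gain}
\exp(\pi\Omega'\varrho_n/2)\le n^{\kappa-\epsilon}.
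\end{align}

\textit{Step 1: an inversion formula.} For $s\le0$ define $y(s)>0$ by $\sinh^2y(s)=\lambda/(\delta-s)$, and set
\[
N_\delta(\varphi):=\beta\int_{-\infty}^0(\delta-s)^{\beta-1}\varphi(y(s))\,dL_s .
\]
This is a stable random measure on $(0,y(0)]$ with finite control measure. By integration by parts it is, pathwise, a continuous linear functional on $C^1[0,y(0)]$. This justifies the interchanges below.

For $q\in C^2[\delta,1-\delta]$ and $\tau\in[0,1]$ put
\[
P_q(\tau):=q'(\delta+\lambda\tau),\qquad I_q(\tau):=\int_0^1(1-v)^{-\beta}\big\{(1-\beta)P_q(v\tau)+v\tau P_q'(v\tau)\big\}\,dv .
\]
By \eqref{Qprime}, $P_Q(\tau)=N_\delta\big((1+\tau\sinh^2)^{\beta-1}\big)$. For $x\ge0$ we have
\begin{align*}
(1-\beta+\tau\partial_\tau)(1+\tau x)^{\beta-1}&=(1-\beta)(1+\tau x)^{\beta-2},\\
(1-\beta)\int_0^1(1-v)^{-\beta}(1+vx)^{\beta-2}dv&=(1+x)^{-1}.
\end{align*}
The second identity follows by differentiating $((1-v)/(1+vx))^{1-\beta}$ in $v$. Hence
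\begin{align} \label{stieltjes}
I_Q(\tau)=N_\delta\big((1+\tau\sinh^2)^{-1}\big).
\end{align}

Let $\varphi\in\cP_\infty$ and $y\in\R$. The residue theorem for $\coth(\cdot-y)\varphi$ on the strip $|\im|\le\pi/2$ gives
\[
\int_\R\tanh(\zeta-y)\,\im\varphi(\zeta+i\pi/2)\,d\zeta=-\pi\varphi(y).
\]
We average this over $\pm y$ and use
\[
\frac{\tanh(\zeta-y)+\tanh(\zeta+y)}2=\frac{\tanh\zeta}{1+\sinh^2y/\cosh^2\zeta}.
\]
Applying $N_\delta$ and using \eqref{stieltjes}, we obtain
\begin{align} \label{inversion}
N_\delta(\varphi)=\mathcal T_\varphi(Q),\qquad \mathcal T_\varphi(q):=-\frac1\pi\int_\R\tanh\zeta\ \im\varphi(\zeta+i\pi/2)\ I_q(\cosh^{-2}\zeta)\,d\zeta .
\end{align}
For $q(t)=t$ we have $I_q\equiv1$, so $\mathcal T_\varphi(q)=\varphi(0)$.

Let $\mathcal T_n$ be this functional for $\varphi=\psi(\varrho_n\cdot)$. The Paley--Wiener bound $|\psi(\zeta+iy)|\le C(1+|\zeta|)^{-2}e^{\Omega'|y|}$ and \eqref{gain} show that
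\begin{align} \label{Tnorm}
|\mathcal T_n(q)|\le Cn^{\kappa-\epsilon}\|q\|_{C^2[\delta,1-\delta]}.
\end{align}

\textit{Step 2: discretisation.} Let $W\in C_c^\infty(-1,1)$ have integral $1$ and vanishing moments of orders $1,\ldots,\nu$. Put $h=n^{-\epsilon/8}$ and $W_i(t)=h^{-1}W((t-i/n)/h)$. Taylor's formula and Poisson summation give, for large $n$,
\[
\Big\|\frac1n\sum_iq(i/n)W_i-q\Big\|_{C^2[\delta,1-\delta]}\le C\big(h^{\nu-2}+h^{-2}(nh)^{-\nu}\big)\|q\|_{C^\nu[\delta/2,1]}.
\]
We fix $\nu$ so large that the bracket is $O(n^{-\kappa})$. Put $\phi_i=\mathcal T_n(W_i)$. By \eqref{Tnorm},
\begin{align} \label{quad}
|\phi_i|\le Cn^{\kappa-5\epsilon/8},\qquad\Big|\frac1n\sum_i\phi_iq(i/n)-\mathcal T_n(q)\Big|\le Cn^{-\epsilon}\|q\|_{C^\nu[\delta/2,1]}.
\end{align}
Moreover, $\phi_i=0$ unless $\delta-h\le i/n\le1-\delta+h$. After normalising the weights, Lemma \ref{remove} gives a drift-invariant $\widehat R_n$ with $\frac1n\sum_i\phi_iR_{i/n}-\widehat R_n=O_\PP(n^{-\epsilon/2})$. We define
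\[
S_n^\psi(Y):=\frac1n\sum_i\phi_iY_{i/n}-\widehat R_n+Y_1\Big(\psi(0)-\frac1n\sum_i\phi_i\frac in\Big).
\]
Then $S_n^\psi(Y)=\mu\psi(0)+S_n^\psi(X)$. Apply \eqref{quad} to $Q$ and to $q(t)=t$. Together with \eqref{inversion} this gives
\[
S_n^\psi(X)=N_\delta(\psi(\varrho_n\cdot))+O_\PP(n^{-\epsilon/2}).
\]
The error remains negligible after multiplication by $r_n^{2(1-H)}=O(\log^2n)$.

\textit{Step 3: the limit.} Substitute $s=-r_n^2v$ and write $v_n=v+\delta/r_n^2$. The variable $r_n^{2(1-H)}N_\delta(\psi(\varrho_n\cdot))-M_{r_n}(\psi)$ is symmetric stable, and the $\alpha$th power of its scale is
\[
|\sigma\beta|^\alpha\int_0^\infty\Big|v_n^{\beta-1}\psi\Big(\varrho_n\arsinh\frac1{\varrho_n\sqrt{v_n}}\Big)-v^{\beta-1}\psi(v^{-1/2})\Big|^\alpha dv .
\]
The integrand tends to $0$ pointwise. The argument of $\arsinh$ is at most $\sqrt{\lambda/\delta}$, so the first argument of $\psi$ is at least $cv_n^{-1/2}$. Hence both terms are bounded by $C\min\{1,v^{\beta-1}\}$, which lies in $L^\alpha(0,\infty)$. Dominated convergence completes the proof.
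\end{proof}

\subsection{Discarding the frequencies outside the band} \label{sec4.5}

Conditioning on the mixing measure of the past, as in (F1), would reveal information that the sample does not have. We use stability in another way: we split off from the past a damped copy of $M$, and leave the rest as independent noise.

\begin{prop} \label{outside}
One can realise $L$ together with a copy $M'$ of $M$ so that the following holds. \\
(i) For every $\psi\in\cP_\infty$ we have $M_r(\psi)-M_r'(\psi)\toop0$ as $r\to\infty$. \\
(ii) For every $\epsilon>0$ there are $\psi_{n,i}\in\cP_{(1+\epsilon)\omega_n}$ and variables $\xi_{n,i}$, jointly independent of $M'$, such that the vector
\[
\widetilde Y_{n,i}:=\mu\psi_{n,i}(0)+M'(\psi_{n,i})+\xi_{n,i},\qquad1\le i\le n,
\]
satisfies
\[
\sup_{\mu\in\R}\dtv\Big(\big(M',(Y_{i/n})_{i\le n}\big),\ \big(M',(\widetilde Y_{n,i})_{i\le n}\big)\Big)\longrightarrow0 .
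\]
Neither $\psi_{n,i}$ nor $\xi_{n,i}$ depends on $\mu$.
\end{prop}

\begin{proof}
Let $N(\varphi):=M(\varphi\circ\arsinh)$. This random measure determines $L$ on $(-\infty,0]$. Its control density satisfies
\[
m(\sinh y)\cosh y=m(y)\Big(\frac{\sinh y}y\Big)^{2\alpha(1-H)}\frac y{\tanh y}\ \ge\ m(y).
\]
Put $\chi(y)=e^{-y^2}$. We can therefore realise
\[
N(\varphi)=M'(\chi\varphi)+N''(\varphi).
\]
Here $M'$, $N''$ and $(L_s)_{s\ge0}$ are independent, and $N''$ is symmetric $\alpha$-stable with control density $m(\sinh y)\cosh y-\chi(y)^\alpha m(y)$.

(i) Put $\psi^{(r)}(z)=\chi(z/r)\psi(r\sinh(z/r))$. Then $M_r(\psi)$ is the sum of $M_r'(\psi^{(r)})$ and an independent integral against $N''$. By dominated convergence, $\psi^{(r)}\to\psi$ in $L^\alpha(m)$. So $M_r'(\psi^{(r)})-M_r'(\psi)\toop0$. The $\alpha$th power of the scale of the integral against $N''$ is $\int|\psi|^\alpha m-\int|\psi^{(r)}|^\alpha m$, which also tends to $0$.

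(ii) For $t\in[0,1]$ define
\[
\Phi_t(y):=\int_0^t(1+\tau\sinh^2y)^{\beta-1}d\tau .
\]
If $s=-1/\sinh^2y$, then $g(t-s)-g(-s)=\beta|s|^{\beta-1}\Phi_t(y)$. Hence $Q(t)=N(\Phi_t)$, and
\begin{align} \label{Ysplit}
Y_t=\mu t+M'(\chi\Phi_t)+N''(\Phi_t)+R_t,\qquad(\chi\Phi_t)(0)=t .
\end{align}

Fix $\theta<\pi/2$ with $\frac{2\theta}\pi(1+\frac\epsilon2)>1+\frac\epsilon4$. On the strip $|\im y|\le\theta$ we have $|\arg\cosh y|\le\theta$ and $|\cosh y|\ge\cos\theta$. So, for $\tau\in[0,1]$, the number
\[
1+\tau\sinh^2y=(1-\tau)+\tau\cosh^2y
\]
avoids $(-\infty,0]$ and has modulus at least $\cos^3\theta$. Thus $\Phi_t$ is even and analytic on the strip, with $|\partial_t^j\Phi_t(y)|\le Ce^{4|y|}$ for $j\le3$. Shifting the contour in the Fourier integral, we get
\begin{align} \label{decay}
\big|\partial_\omega^l\partial_t^j\widehat{\chi\Phi_t}(\omega)\big|\le Ce^{-\theta|\omega|},\qquad l\le6,\quad j\le3,\quad t\in[0,1].
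\end{align}

Let $\vartheta$ be a smooth even function with compact support in $(-1-\epsilon,1+\epsilon)$ that equals $1$ on $[-1-\epsilon/2,1+\epsilon/2]$. Let $\rho_t^0$ have the Fourier transform $(1-\vartheta(\omega/\omega_n))\widehat{\chi\Phi_t}(\omega)$, and put
\[
\rho_t:=\rho_t^0-\rho_t^0(0)\psi_0 .
\]
For large $n$ the function $\chi\Phi_t-\rho_t$ lies in $\cP_{(1+\epsilon)\omega_n}$, and its value at $0$ is $t$. By \eqref{decay} and the definition of $\omega_n$,
\[
\max_{j\le3}\ \sup_{t\in[0,1]}\|\partial_t^j\rho_t\|_*\le C\omega_ne^{-\theta(1+\epsilon/2)\omega_n}\le Cn^{-\kappa(1+\epsilon/4)}.
\]
Apply \eqref{tempered} to $M'$. The function $q(t):=M'(\rho_t)$ then satisfies $q(0)=0$ and $\|q\|_{C^2}\le C\,\Xi\,n^{-\kappa(1+\epsilon/4)}$.

We set $\psi_{n,i}=\chi\Phi_{i/n}-\rho_{i/n}$ and $\xi_{n,i}=N''(\Phi_{i/n})+R_{i/n}$. By \eqref{Ysplit}, $Y_{i/n}=\widetilde Y_{n,i}+q(i/n)$. Condition on $(M',N'')$ and use Lemma \ref{mask} with $\kappa\epsilon/8$ in place of $\epsilon$. The distance in (ii) is at most $\E[1\wedge C\,\Xi\,n^{-\kappa\epsilon/8}]$. This bound does not depend on $\mu$, and it tends to $0$.
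\end{proof}

\subsection{Proof of Theorem \ref{th1}}

It suffices to prove convergence in $L^2$ for $G\in L^2$. We have $\cS_n\subset\cF_{n\Delta_n}$, and $\E[G|\cF_{n\Delta_n}]\to\E[G|\cF_0]$ by right-continuity of the filtration of $L$. So we may assume that $G\in L^2(\cF_0)$. We write $G$ as the sum of $\E[G|\cB_\Omega]$ and a remainder, and treat the two parts separately.

Put $r_n=(n\Delta_n)^{-1/2}$, so that $r_n\to\infty$ and $\omega_n/r_n=\Omega_n\to\Omega$. Rescaling time by $n\Delta_n$ in \eqref{lfsm} and \eqref{M} gives
\begin{align} \label{rescale}
\Big(M,\ \big((n\Delta_n)^{-H}X_{i\Delta_n}\big)_{i\le n}\Big)\eqschw\big(M_{r_n},\ \mathbf X_n\big),\qquad\mathbf X_n:=(X_{i/n})_{i\le n}.
\end{align}

By \eqref{rescale} and Proposition \ref{inside}, each $M(\psi)$ with $\psi\in\cP_\Omega$ is a limit in probability of $\cS_n$-measurable variables. (If $\Omega=\infty$, apply the proposition with any finite band that contains $\supp\widehat\psi$.) Bounded Lipschitz functions of finitely many such $M(\psi)$ are dense in $L^2(\cB_\Omega)$. Hence
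\begin{align} \label{lower}
\E[G|\cS_n]\to G\qquad\text{for all }G\in L^2(\cB_\Omega).
\end{align}
By Proposition \ref{prop1}(i), this settles the case $\Omega=\infty$.

For $\Omega<\infty$ we claim that
\begin{align} \label{upper}
\limsup_{n\to\infty}\|\E[G|\cS_n]\|_2\le\|\E[G|\cB_\Omega]\|_2\qquad\text{for all }G\in L^2(\cF_0).
\end{align}
Applied to $G-\E[G|\cB_\Omega]$ and combined with \eqref{lower}, this proves the theorem.

By density we may take $G=G(M)$ to be a bounded Lipschitz function of finitely many $M(\psi)$ with $\psi\in\cP_\infty$. Fix $\Omega'>\Omega$, and choose $\epsilon>0$ with $(1+\epsilon)\Omega<\Omega'$. We use Proposition \ref{outside} with $\mu=0$. Let $\cB'_n$ be generated by the variables $M_{r_n}'(\psi)$, $\psi\in\cP_{\Omega'}$. For large $n$ we have $(1+\epsilon)\omega_n\le r_n\Omega'$. So $\widetilde Y_n$ is the sum of a $\cB'_n$-measurable vector and a vector independent of $M'$.

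Write $u_n(\mathbf X_n)=\E[G(M_{r_n})|\mathbf X_n]$, with $|u_n|\le\sup|G|$. Both parts of Proposition \ref{outside} together give
\begin{align*}
\|u_n(\mathbf X_n)\|_2^2&=\E[u_n(\mathbf X_n)G(M_{r_n})]=\E[u_n(\widetilde Y_n)G(M_{r_n}')]+o(1)\\
&=\E\big[u_n(\widetilde Y_n)\,\E[G(M_{r_n}')|\cB'_n]\big]+o(1)\\
&\le\|u_n(\mathbf X_n)\|_2\,\|\E[G|\cB_{\Omega'}]\|_2+o(1).
\end{align*}
By \eqref{rescale}, $\|u_n(\mathbf X_n)\|_2=\|\E[G|\cS_n]\|_2$. So \eqref{upper} holds with $\Omega'$ on the right. Now let $\Omega'\downarrow\Omega$ and use Proposition \ref{prop1}(i). \qed

\subsection{Proof of Theorem \ref{th3}}

Replacing $\Delta_n$ by $1/n$ and $\mu$ by $(n\Delta_n)^{1-H}\mu$ changes both experiments only by a deterministic scaling of the data. So we may assume that $\Delta_n=1/n$ and $\Omega_n=\omega_n$. Put $\tau_n=\omega_n^{2(1-H)}$.

\textit{From $\cH_{\omega_n}$ to $\cE_n$.} In the coordinates \eqref{coord}, the laws of $\cH_{\omega_n}$ and $\cH_{(1+\epsilon)\omega_n}$ with the same $\mu$ are at distance
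\[
\dtv\Big((U,V),\ \big((1+\epsilon)^{-2(1-H)}U,V\big)\Big).
\]
This depends on neither $n$ nor $\mu$. It tends to $0$ with $\epsilon$, by Proposition \ref{prop1}(iii) and the continuity of dilations in $L^1(\R)$. Proposition \ref{outside}(ii) provides Markov kernels from $\cH_{(1+\epsilon)\omega_n}$ to $\cE_n$ whose error vanishes uniformly in $\mu$. Let $n\to\infty$ and then $\epsilon\to0$.

\textit{From $\cE_n$ to $\cH_{\omega_n}$.} Fix $l\in\N$ and write $V^l=(V_1,\ldots,V_l)$. Apply Proposition \ref{inside} with $\Omega=1$ and $r_n=\omega_n$. The vector
\[
\tau_n\big(S_n^{\psi_0}(Y)-\mu,\ S_n^{\psi_1}(Y),\ldots,S_n^{\psi_l}(Y)\big)
\]
has a law that does not depend on $\mu$, and it converges weakly to $(U,V^l)$.

Add to each statistic $S_n^{\psi_j}(Y)$ an independent $\mathcal N(0,\epsilon^2/\tau_n^2)$ variable. By Scheff\'e's lemma the convergence then holds in total variation, towards $(U,V^l)$ plus Gaussian noise of variance $\epsilon^2$. The stable vector $(U,V^l)$ has a Lebesgue density, because $\psi_0,\ldots,\psi_l$ are linearly independent. So the effect of the noise on its law vanishes in total variation as $\epsilon\to0$.

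We take the first perturbed statistic as a substitute for $\mu+U/\tau_n$. We take the others, multiplied by $\tau_n$, as a substitute for $V^l$. We then draw the remaining coordinates from the conditional law of $V$ given $V^l$. None of these operations uses $\mu$.

Applied to the exact vector $(U,V^l)$, the last step produces the law with density $\E[p(u|V)\,|\,V^l]$ with respect to $du\otimes\PP_V$. By martingale convergence this density tends to $p$ in $L^1(du\otimes\PP_V)$ as $l\to\infty$. The total error does not depend on $\mu$. It vanishes when we let $n\to\infty$, $\epsilon\to0$ and $l\to\infty$, in this order. \qed

\subsection{Proof of Corollary \ref{cor2}}

A total variation error $\epsilon$ changes each risk by at most $\epsilon\|w\|_\infty$. By Theorem \ref{th3} and \eqref{coord}, it therefore suffices to show that $\mathcal R(w)$ is the minimax risk when we observe $(y,V)$ with $y=\mu+U$. We recall the classical argument of \cite{GS}.

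The map $a\mapsto\int w(u-a)p(u|v)du$ is continuous, so near-minimisers $a(v)$ can be chosen measurably. The estimators $y-a(V)$ have constant risks that come arbitrarily close to $\mathcal R(w)$.

Conversely, write any estimator as $y-a(y,V)$, after conditioning on its randomisation. For $b>1$, its risk averaged over $\mu\in[-b,b]$ equals
\[
\frac1{2b}\,\E\Big[\int_\R\int_{|y-u|\le b}w\big(u-a(y,V)\big)\,p(u|V)\,du\,dy\Big].
\]
Restricting to $|y|\le b-\sqrt b$, we see that this is at least
\[
\big(1-b^{-1/2}\big)\big(\mathcal R(w)-\|w\|_\infty\PP(|U|>\sqrt b)\big).
\]
Letting $b\to\infty$ completes the proof. \qed

\end{document}
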